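# Block structure of noisy molecular codes on long words under genetic drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the typical molecular code at the balance of selection and genetic drift, for Tlusty's rate-distortion fitness. The symbols are long words, used equally often, whose letters are rarely misread. Finitely many meanings, with squared-Euclidean distances, are assigned through a fixed number of adaptors per symbol. We locate the coding transition and prove that beyond it the code separates into finitely many phases. To any given accuracy, the phase of a word is decided by a bounded number of its letters. When the demand fixes the volumes of the phases, their arrangement solves an edge-isoperimetric problem. This is a Wulff theorem for sequence space. With $q$ letters, unbiased errors, one adaptor per symbol and $q^k$ equidistant, equally demanded meanings, the outcome is a code of $k$-letter codons.

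---

The table of the genetic code is built of blocks: an amino acid is specified by some letters of its codon and is often indifferent to the rest. Statistical tests of error tolerance usually take these blocks as given [1], and optimization studies show that they confine errors well [2]. A finite population, however, does not sit at an optimum. It wanders among a vast number of imperfect codes, and it is not evident that these should have blocks at all.

Tlusty [3] gave codes a rate-distortion fitness, found a coding transition by linear stability analysis, and treated drift in a mean-field approximation. His emergent code is the smoothest mode of the symbol graph, which he related to contiguous domains with short boundaries [4]. For words of $L$ letters the relevant eigenvalue has multiplicity at least $L$. Some of its modes read a single letter, and others poll all letters equally. Linear stability cannot choose between them.

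In this work we find what the population chooses, for long, equally used words with rare letter errors and squared-Euclidean distances between meanings. We first identify the phases and the transition. We then show that, although all positions are equivalent, a typical code singles out a few of them and nearly ignores the others. Finally, we work out the resulting codes in several cases.

The closest mathematical results are the Wulff theorems for lattices of fixed dimension [5,6]. We follow their scheme of compactness and matching surface-order bounds, but we know of no counterpart in sequence space. There the interface free energy per site can be as small as $1/L$. This is the size of the bulk fluctuations, and it is below the $O(L^{-1/2})$ error of general mean-field bounds [7]. The proofs are in the Supplement.

*The fitness of codes on words.* — The symbols are the $s=q^L$ words over an abelian group of $q\ge2$ letters. A letter is shifted by $\tau\neq0$ at a fixed rate $g_\tau=g_{-\tau}>0$. Let $\partial_{l\tau}F$ be the change in a function $F$ when letter $l$ is shifted by $\tau$. The Laplacian, the reader and the *error load* are

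$$\Delta=-\sum_{l,\tau}g_\tau\partial_{l\tau},\qquad r=e^{-\varepsilon\Delta},\qquad \mathcal E(F)=(F,\Delta F)=\tfrac12\sum_{l,\tau}g_\tau\|\partial_{l\tau}F\|^2 .$$

Inner products, norms and "av" are averages over a uniformly random word. We let $L\to\infty$ and $\varepsilon\to0$, at any relative speed.

There are $m\geq2$ meanings. Their distances are $c_{\alpha\omega}=\frac12|x_\alpha-x_\omega|^2$, where the $x_\alpha$ are distinct points of a Euclidean space. This includes Hamming distances and the cyclic distance of [3]. The demand $f^L$ tends to a strictly positive vector $f$.

Each symbol has a fixed number $M$ of adaptors, and each adaptor carries one meaning. The state of symbol $i$ is thus $\sigma_i\in\mathcal A=\{1,\dots,m\}^M$. Let $p_\alpha(a)$ be the fraction of adaptors carrying $\alpha$ in state $a$, and let $y(a)=\sum_\alpha p_\alpha(a)x_\alpha$. We identify states with unit vectors, and extend functions of states linearly to probability vectors $z$ on $\mathcal A$.

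A *code* is an assignment $\sigma$ with $\operatorname{av}p(\sigma_i)=f^L$; we assume that $sMf^L$ is integral. Its encoder is $e_{\alpha i}=p_\alpha(\sigma_i)/(sf^L_\alpha)$, so all symbols are used equally. With the Bayes decoder of [3], the distortion and cost are

$$D=\sum_\alpha f^L_\alpha|x_\alpha|^2-\big(y(\sigma),r^2y(\sigma)\big),\qquad I=S(f^L)-\operatorname{av}S(p(\sigma_i)),$$

where $S$ is Shannon entropy. At gain $\kappa$ the fitness is $H=-D-\kappa^{-1}I$.

*Drift in the code space.* — As in [3,8], a population of effective size $n$ visits the codes with probabilities $\Psi\propto e^{nH}$. Let $R_0$ be the diagonal entry of $r^2$, and write $r^2=R_0+(1-R_0)K$. The matrix $K$ is symmetric and stochastic, with zero diagonal. Then $\Psi\propto e^U$, where

$$U=b_L\,s\,\big(y(\sigma),Ky(\sigma)\big)+\sum_iw_L(\sigma_i),\tag{1}$$

$$b_L=(1-R_0)\frac ns,\qquad w_L(a)=\frac ns\big[R_0|y(a)|^2+\kappa^{-1}S(p(a))\big].$$

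For $M=1$ the last sum in (1) is the same for all codes, and we may take $w_L=0$. We treat two regimes:

- **Weak selection:** $b_L\to b\in[0,\infty)$ and $w_L\to w$.
- **Strong selection:** $M=1$ and $b_L\to b=\infty$.

For $M=1$, every sequence of population sizes has a subsequence in one of these regimes.

Our observable is the *local composition* $(K\sigma)_i$, the distribution of states among the symbols with which $i$ is confused. The natural scale of interfaces is $\gamma s$, where

$$\gamma=\frac{2\varepsilon}{1-R_0}\asymp\varepsilon+\frac1L .$$

The proofs also cover (1) in the limiting case $\varepsilon=0$, where $K=1-\gamma\Delta$ and $\gamma^{-1}=L\sum_\tau g_\tau$. This case contains the ferromagnetic Ising and Potts models on the hypercube with fixed colour counts.

*The coding transition.* — Under weak selection define

$$\Phi(z)=S(z)+w(z)+b|y(z)|^2 .$$

Let $\Phi^*(f)$ be the maximum of $\sum_k v_k\Phi(z_k)$ over mixtures with $\sum_kv_kp(z_k)=f$. The function $\Phi^*$ is concave. If $\lambda$ is a supergradient at $f$, then

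$$W(z)=\Phi^*(f)+\lambda\cdot(p(z)-f)-\Phi(z)\ge0 .$$

We show below that $W$ does not depend on the choice of $\lambda$. The *phases* are its zeros, and they form a set $\mathcal Z$. Under strong selection the phases are the $m$ pure meanings.

Let $z^0$ maximize $S(z)+w(z)$ subject to $p(z)=f$. With KL denoting relative entropy, put

$$\lambda_*=\sup_{z\ne z^0}\frac{|y(z)-y(z^0)|^2}{2\,\mathrm{KL}(z\|z^0)} .$$

**Theorem 1.** *Under weak selection there are finitely many phases, and $y$ is injective on them. If $2b\lambda_*<1$, the only phase is the non-coding state $z^0$. If $2b\lambda_*>1$, there are at least two phases, and none has $p(z)=f$.*

For $M=1$ the critical population size is therefore asymptotic to $s/[2\lambda_*(1-R_0)]$. The constant $\lambda_*$ is then at least the eigenvalue $\lambda_C^*$ of [3], which is the top eigenvalue of the covariance of $x_\alpha$ under $f$. It is strictly larger if the demand has nonzero third central moment along a top eigenvector. In that case the code appears before the linear instability.

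The sum rule of [3] reappears when there are many adaptors. Suppose $R_0\to0$, and then let $M\to\infty$ at fixed $\kappa$ and $\tilde n=b/M$. By subadditivity and concavity of entropy, for $p(z)=p$,

$$\Phi(z)/b\le(\kappa^{-1}+\tilde n^{-1})S(p)+\Big|\sum_\alpha p_\alpha x_\alpha\Big|^2 .$$

Independent adaptors attain this bound in the limit. The right side touches its concave envelope at $f$ exactly when $\kappa^{-1}+\tilde n^{-1}\ge2\lambda_*$, with $\lambda_*$ computed for $M=1$.

*The shape of the emergent code.* — The volumes of the phases form a probability vector $v$ that obeys the *lever rule*

$$\sum_{z\in\mathcal Z}v_zp(z)=f .$$

Its solution is unique if the $p(z)$ are affinely independent. This always holds for two phases, and under strong selection.

We regard functions of $L$ letters as functions on infinite words. A *pattern* is a measurable map $\phi$ from infinite words to $\mathcal Z$ with $\operatorname{av}p(\phi)=f$. It is *optimal* if it minimizes the load $\mathcal E(y(\phi))$ among patterns.

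**Theorem 2.** *Consider the model above, under weak or strong selection. For every $\eta>0$ there are $\ell<\infty$ and $c>0$ such that, for all large $L$, the following hold with $\Psi$-probability at least $1-e^{-c\gamma s}$.*

*(i) There is a $\mathcal Z$-valued function $\psi$ of at most $\ell$ letters with $\|K\sigma-\psi\|\le\eta$.*

*(ii) If the lever rule has a unique solution, there is an optimal pattern $\phi$ with $\|K\sigma-\phi\|\le\eta$.*

The number $\ell$ does not grow with $L$. Under weak selection the code has positive entropy per symbol and is far from the fittest one, yet its domains obey Theorem 2 at every fixed $b$ beyond the transition.

*Codons.* — A *block of length $k$* is the set of words with $k$ prescribed letters at $k$ prescribed positions. Errors are *unbiased* if all $g_\tau=1$. Meanings are *equidistant* if $c_{\alpha\omega}=1$ for $\alpha\ne\omega$. Put $b^*_2=1$ and $b^*_m=\frac{m-1}{m-2}\ln(m-1)$ for $m\ge3$.

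**Corollary.** *Let $M=1$, with unbiased errors in (a)–(d). In each case below the lever rule has a unique solution, so Theorem 2(ii) applies.*

*(a) Take $m=q^k$ equidistant meanings with uniform demand, and $b^*_m<b\le\infty$. There are $m$ phases, each enriched in one meaning. The optimal patterns are exactly the partitions into $m$ blocks of length $k$.*

*(b) Take equidistant meanings with $f_\alpha=q^{-k_\alpha}$ for integers $k_\alpha$, and $b=\infty$. The optimal patterns are exactly those in which each meaning $\alpha$ holds a block of its Shannon length $k_\alpha$.*

*(c) Let the meanings be all lists of a fixed number of $q$-valued attributes, with uniform demand and $c_{\alpha\omega}=\sum_t\theta_t1[\alpha_t\ne\omega_t]$, where $\theta_t>0$. Suppose that $b<\infty$ and $b\theta_t\ne b^*_q$ for all $t$. In an optimal pattern, each attribute with $b\theta_t>b_q^*$ is read from a single position of its own. The other attributes are not encoded.*

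*(d) Let $q=2$, and suppose that there are exactly two phases, with volumes $v,1-v>0$. Call a pattern a dictionary pattern if the first phase holds the first fraction $v$ of words in alphabetical order, up to reordering positions and relabelling letters. Every optimal pattern is a limit of dictionary patterns.*

*(e) Take the four bases as the group $\mathbb Z_2^2$, with transitions more frequent than each kind of transversion. Take two equidistant, equally demanded meanings and $b>1$. An optimal pattern reads only whether one fixed position holds a purine or a pyrimidine.*

Part (c) is a series of coding transitions, in which a growing population recruits new letters as the attributes cross their thresholds.

*Frozen codes.* — Except in (d), these optimal patterns depend on boundedly many letters, so distinct ones are uniformly separated. Consider a stationary process on codes, with law $\Psi$, that changes at most two symbols per step. One step moves $K\sigma$ by $O(s^{-1/2})$. By Theorem 2 and a union bound, with probability tending to one the process stays near a single pattern for $e^{c\gamma s/2}$ steps. The choice of positions is thus accidental, and then frozen.

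These results are asymptotic in $L$ and concern discrete codes with equal symbol usage. They do not cover evolving usage or the quasi-species regime of [3], and they give no numerical prediction for triplets. They show that misreading and drift can produce codons without any preferred position being built in.

## Supplement

Below, $C$ and $c$ are positive constants independent of $L$.

*The phases: proof of Theorem 1.* — Entropy has infinite inward slope at the boundary of the simplex. The zeros of $W$ are therefore interior, and stationarity gives

$$\ln z_a=w(a)-\lambda\cdot p(a)+2b\langle y(a),y(z)\rangle+\vartheta ,\tag{2}$$

where $\vartheta$ is a normalization. Hence $y(z)$ determines the phase $z$. An atom of an optimal mixture is a zero of $W$ for every choice of $\lambda$. The $p(a)$ include all unit vectors, so (2) determines $\lambda$ up to an additive constant. Thus $W$ is unique.

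The set $\mathcal Z$ is compact and real-analytic. If it were infinite, the curve selection lemma would give a nonconstant analytic arc in it. Along the arc, choose among the functions $\ln z_a$ a basis $\ln z_1,\dots,\ln z_k$ over $\mathbb Q$ modulo constants. Then $k\geq1$.

Ax's theorem [9] states that if $k\geq1$ analytic germs in one variable are $\mathbb Q$-linearly independent modulo constants, then they and their exponentials have transcendence degree at least $k+1$ over $\mathbb C$.

Each $z_a$ is a positive multiple of a monomial in $z_1,\dots,z_k$ with rational exponents. Positive coefficients cannot cancel, so $\sum_a z_a=1$ is a nontrivial algebraic relation. The $z_a$ therefore have transcendence degree at most $k-1$. By (2), adjoining the single function $\vartheta$ yields all the $\ln z_a$. The total degree is at most $k$, a contradiction.

For the threshold, consider

$$W^0(z)=\mathrm{KL}(z\|z^0)-b|y(z)-y(z^0)|^2 .$$

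Since $\ln z_a^0-w(a)$ is affine in $p(a)$, the function $W^0+\Phi$ is affine in $p(z)$. If $2b\lambda_*<1$, then $W^0\ge0$ with equality only at $z^0$, and so $W=W^0$.

Conversely, suppose that a phase has $p(z)=f$. It maximizes $\Phi$ under this constraint, so it equals $z^0$. The affine function $W-W^0$ then vanishes to first order at $z^0$. Hence $W^0=W\ge0$, and $2b\lambda_*\le1$. If no phase has $p(z)=f$, an optimal mixture must contain at least two phases. ∎

To compare with $\lambda_C^*$ for $M=1$, tilt $f$ exponentially, with parameter $t$, along a top eigenvector. The ratio defining $\lambda_*$ is at least $\lambda_C^*+m_3t/3+O(t^2)$, where $m_3$ is the third central moment in that direction.

*The reader.* — We have $1-K=\gamma\Delta_\varepsilon$, where $\Delta_\varepsilon=(1-e^{-2\varepsilon\Delta})/2\varepsilon\le\Delta$ and $\Delta_0=\Delta$. Write $\mathcal E_\varepsilon(F)=(F,\Delta_\varepsilon F)$. Put $\delta=L^{-1/4}$, and let $P$ project on the eigenvalues of $K$ with modulus above $\delta$.

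**Lemma 1.** *For large $L$, every $K_{ij}\le1/L$, and $\operatorname{rank}P\le sL^{-10}$.*

*Proof.* A nonconstant word $j-i$ has at least $L$ distinct rearrangements, and all give the same entry of $K$. A nonzero constant word gives an entry at most $C(C\varepsilon)^{L-1}$. This proves the first claim.

A uniformly chosen eigenvalue of $\Delta$ is a sum of $L$ independent bounded variables. The corresponding eigenvalue $X$ of $K$ has mean zero, and changing one summand moves it by at most $C\gamma$. If $\varepsilon\le L^{-7/8}$, McDiarmid's inequality gives $\mathbb P(|X|>\delta)\le2e^{-cL^{1/4}}$. Otherwise $\mathbb E|X|\le2R_0/(1-R_0)\le Ce^{-cL^{1/8}}$, and Markov's inequality applies. ∎

*The free energy.* — A *field* $\pi$ assigns a probability vector $\pi_i$ on $\mathcal A$ to each symbol, with $\operatorname{av}p(\pi_i)=f^L$. Let $\mu_i=y(\pi_i)$, and let $\Sigma_i=\Sigma(\pi_i)$ be the covariance of $y$ under $\pi_i$. Define $\Phi_L,\Phi_L^*,W_L$ as before, using $b_L,w_L,f^L$. Set

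$$G(\pi)=\operatorname{av}\Phi_L(\pi_i)-b_L\gamma\,\mathcal E_\varepsilon(\mu)+\Omega(\pi),\qquad
\Omega(\pi)=b_L^2\operatorname{av}_i\sum_jK_{ij}^2\operatorname{tr}(\Sigma_i\Sigma_j).$$

The term $\Omega$ is the classical Thouless–Anderson–Palmer correction [10]. It satisfies $0\le\Omega\le Cb_L^2/L$. We need it for vector spins under a conservation law, so we give a direct proof. The covering of the large eigenspaces follows Basak and Mukherjee [7].

For a set $\mathcal B$ of codes, let $Z(\mathcal B)=\sum_{\mathcal B}e^U$. Let $Z$ be the sum over all codes.

**Lemma 2.** *Suppose that $b_L\le L^{1/20}$ and $|w_L|\le C(1+b_L)$. The following hold with uniform errors.*

*(a) For every nonempty $\mathcal B$ there are a field $\pi$ and a code $\sigma\in\mathcal B$ with $\|K\sigma-K\pi\|\le2\delta$ and $s^{-1}\ln Z(\mathcal B)\le G(\pi)+o(1/L)$.*

*(b) Every field satisfies $s^{-1}\ln Z\ge G(\pi)-o(1/L)$.*

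*Proof.* Write $b$ for $b_L$, and order the symbols. Given a field $\pi$ and a law $\nu$ on assignments, let $\nu_i$ be the conditional law of $\sigma_i$ given the earlier states. Put

$$\xi_i=y(\sigma_i)-\mu_i,\qquad\beta_i=y(\nu_i)-\mu_i,\qquad\zeta_i=\xi_i-\beta_i,\qquad h_i=\sum_{j<i}K_{ij}\zeta_j .$$

The $\zeta_i$ are bounded martingale differences, and $K$ has zero diagonal. Hence

$$\mathbb E(\xi,K\xi)=2\mathbb E(\beta,h)+\mathbb E(\beta,K\beta),\qquad|(\beta,K\beta)|\le\delta\|\beta\|^2+\|P\beta\|^2,\tag{3}$$

$$\mathbb E\langle h_i,\Sigma_ih_i\rangle=\sum_{j<i}K_{ij}^2\operatorname{tr}(\Sigma_i\operatorname{Cov}\zeta_j).\tag{4}$$

Since $\sum_jK_{ij}^2\le1/L$, Azuma's inequality gives $\mathbb P(|h_i|>t)\le Ce^{-cLt^2}$. In particular $\mathbb E|h_i|^3\le CL^{-3/2}$. The covariance of $\zeta$ is block diagonal and bounded. So, by Lemma 1, every deterministic operator $\Gamma$ of bounded norm satisfies

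$$\mathbb E\|P\Gamma\zeta\|^2\le CL^{-10}.\tag{5}$$

(a) Partition the possible values of $P\sigma$ into $\exp(O(sL^{-10}\ln L))$ cells of diameter at most $L^{-5}$. Let $\mathcal B'$ be the heaviest of the resulting parts of $\mathcal B$. It suffices to bound $Z(\mathcal B')$.

Let $\nu$ be $\Psi$ conditioned on $\mathcal B'$, and let $\pi$ be its field of marginals. Every $\sigma\in\mathcal B'$ has $\|P(\sigma-\pi)\|\le L^{-5}$, and hence $\|K(\sigma-\pi)\|\le2\delta$. Together with (5), the first bound gives $\mathbb E\|P\beta\|^2\le CL^{-10}$.

Put $k_i=\mathrm{KL}(\nu_i\|\pi_i)$. We have

$$\ln Z(\mathcal B')=S(\nu)+\mathbb EU,\qquad S(\nu)=\sum_i\big(S(\pi_i)-\mathbb Ek_i\big).$$

Pinsker's inequality gives $|\beta_i|^2\le Ck_i$. With $t=1-Cb\delta$, (3) then yields

$$s^{-1}\ln Z(\mathcal B')\le G(\pi)-\Omega(\pi)+\operatorname{av}\mathbb E\big[2b\langle\beta_i,h_i\rangle-tk_i\big]+o(1/L).$$

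By the Gibbs variational inequality, the bracket is at most

$$t\ln\sum_a\pi_i(a)e^{2b\langle y(a)-\mu_i,h_i\rangle/t}\le\frac{2b^2}t\langle h_i,\Sigma_ih_i\rangle+Cb^3|h_i|^3 .$$

Since $\operatorname{Cov}\zeta_j\preceq\Sigma_j$, (4) bounds its averaged expectation by $\Omega(\pi)+O(b^3L^{-5/4})$. The error is $o(1/L)$.

(b) Define a law $\nu$ sequentially by

$$\nu_i(a)=\pi_i(a)\big(1+2b\langle y(a)-\mu_i,\tilde h_i\rangle\big),\qquad\tilde h_i=h_i1[|h_i|\le\delta].$$

These are probability vectors, because $b\delta\to0$. Replacing $\tilde h_i$ by $h_i$ in the expectations below costs $O(e^{-c\sqrt L})$. Up to such errors:

- the marginals of $\nu$ are the $\pi_i$;
- $\beta_i=2b\Sigma_ih_i$;
- $k_i=2b^2\langle h_i,\Sigma_ih_i\rangle+O(b^3|h_i|^3)$;
- $\operatorname{Cov}\zeta_i=\Sigma_i+O(b^2/L)$.

The lower triangular part of $K$ is nonnegative, with row and column sums at most one, so its norm is at most one. Thus (5) gives $\mathbb E\|P\beta\|^2\le Cb^2L^{-10}$. Also $\mathbb E\|\beta\|^2\le Cb^2/L$.

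By (3) and (4), relative to the product of the $\pi_i$, the energy per symbol rises by $2\Omega(\pi)$ and the entropy per symbol falls by $\Omega(\pi)$. The errors are $O((1+b)^3L^{-5/4})$. Therefore

$$S(\nu)+\mathbb EU=s\,[G(\pi)+o(1/L)].$$

It remains to impose the demand. Let $N(\sigma)$ be the number of states that must be changed to turn an assignment into a code. Then $N\le Cs|\operatorname{av}p(\sigma_i)-f^L|$.

The average of $p(\sigma_i)-p(\nu_i)$ is an average of bounded martingale differences. Up to truncation, the average of $p(\nu_i)-p(\pi_i)$ is a linear combination of the $\zeta_j$ with coefficients $O(b/s)$. Hence $\mathbb EN\le sL^{-5}$ for large $L$.

Changing one state alters $U$ by at most $L$. With $A=L+\ln(s|\mathcal A|)=O(L)$, compare each assignment with a nearest code:

$$\sum_{\text{all assignments}}e^{U-AN}\le Z(1+1/s)^s\le eZ .$$

The Gibbs inequality gives $\ln Z\ge S(\nu)+\mathbb EU-A\,\mathbb EN-1$, which proves (b). ∎

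*Few letters matter.* — The next lemma adapts Friedgut's junta argument [11] to functions that are only nearly discrete. It uses hypercontractivity [12]: for each $t>0$ there is $\theta\in(1,2)$, independent of $L$, such that $\|e^{-t\Delta}F\|_2\le\|F\|_\theta$.

**Lemma 3.** *Let $\mathcal Y$ be a finite subset of a Euclidean space. Let $F_L$ be uniformly bounded functions on $L$-letter words with $\mathcal E_\varepsilon(F_L)\le C$ and $\operatorname{av}\operatorname{dist}(F_L,\mathcal Y)\to0$. After reordering positions, a subsequence converges in norm to a $\mathcal Y$-valued function $F_\infty$ with $\mathcal E(F_\infty)\le\liminf\mathcal E_\varepsilon(F_L)$.*

*Proof.* Put $F=rF_L$. Comparing eigenvalues gives $\mathcal E(F)\le\mathcal E_\varepsilon(F_L)$ and $\|F-F_L\|^2\le2\varepsilon\mathcal E_\varepsilon(F_L)\to0$. Order the positions by decreasing $\sum_\tau\|\partial_{l\tau}F\|^2$, so that $\|\partial_{l\tau}F\|^2\le C/l$.

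Fix a small $\rho>0$, and a bounded Lipschitz map $\Theta$ that collapses the $2\rho$-ball around each point of $\mathcal Y$ to its centre. Let $\tilde F=\Theta(F)$ and $B=\{\operatorname{dist}(F,\mathcal Y)>\rho\}$. Then $\|\tilde F-F\|\to0$, $\mathbb P(B)\to0$, and

$$|\partial_{l\tau}\tilde F|\le C|\partial_{l\tau}F|\,1_B+C\,1[|\partial_{l\tau}F|>\rho].$$

The operator $T=e^{-t\Delta}$ preserves positivity and commutes with $\partial_{l\tau}$. Write $|\nabla F|^2=\sum_{l,\tau}|\partial_{l\tau}F|^2$. Minkowski's inequality and hypercontractivity, followed by the Hölder and Chebyshev inequalities, give

$$\begin{aligned}\sum_{l>\ell,\tau}\|\partial_{l\tau}T\tilde F\|^2&\le C\big\||\nabla F|1_B\big\|_\theta^2+C\sum_{l>\ell,\tau}\mathbb P(|\partial_{l\tau}F|>\rho)^{2/\theta}\\&\le C\,\mathbb P(B)^{2/\theta-1}+C\ell^{1-2/\theta}.\end{aligned}$$

By the Efron–Stein inequality, this bounds, up to a constant, the squared distance from $T\tilde F$ to the functions of the first $\ell$ letters. Moreover $\|\tilde F-T\tilde F\|^2\le t\,\mathcal E(\tilde F)\le Ct$.

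Let $L\to\infty$, then $\ell\to\infty$, then $t\to0$. The sequence is approximated arbitrarily well by bounded subsets of finite-dimensional spaces, so it is precompact. Fatou's lemma gives the bound on the load. ∎

*Trial fields.* — Let $\mathcal E_{\min}$ be the infimum of the loads of patterns.

**Lemma 4.** *Consider mixtures of a fixed number of atoms, with $\sum_kv_k^Lp(z_k^L)=f^L$, convergent weights, and $z_k^L\to z_k\in\mathcal Z$. There are fields $\pi'$, equal to some $z_k^L$ at all but $O(1)$ symbols, with $\mathcal E(y(\pi'))=O(1)$.*

*If the lever rule has a unique solution, then for any $\eta>0$ these fields can be chosen with $\limsup\mathcal E(y(\pi'))\le\mathcal E_{\min}+\eta$, and so that a subsequence converges to a pattern.*

*Proof.* Let $t\in[0,1]$ be the number whose base-$q$ digits are the letters after position $\ell$. Changing its $l$th digit moves it by less than $q^{1-l}$. For an interval $Q$, therefore,

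$$\mathcal E(1_Q(t))\le C\sum_l\min(|Q|,q^{-l})\le C|Q|^{1/2}.\tag{6}$$

For the first claim, take $\ell=0$ and place the $z_k^L$ on consecutive intervals of lengths $v_k^L$. The same construction shows that $\mathcal E_{\min}<\infty$.

For the second claim, take a pattern of load at most $\mathcal E_{\min}+\eta$, and freeze its letters after position $\ell$ at random. The resulting function $\psi$ has expected load at most that of the pattern. It almost surely uses only phases with $v_z>0$, and it tends to the pattern in probability as $\ell\to\infty$. By Markov's inequality, we can fix $\ell$ and $\psi$ with load at most $\mathcal E_{\min}+2\eta$ and volumes within factors $1\pm\eta$ of $v$.

Uniqueness of $v$ gives $\sum_{k:z_k=z}v_k^L\to v_z$. For large $L$ we can therefore partition $[0,1]$, for each value $z$ of $\psi$, into intervals $Q_{zk}$ such that

$$\sum_z\mathbb P(\psi=z)|Q_{zk}|=v_k^L,\qquad|Q_{zk}|\le2\eta\ \text{ if }z_k\ne z .$$

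Place $z^L_k$ on $\{\psi=z,\ t\in Q_{zk}\}$. The resulting $y$ differs from $y(\psi)$ by

$$\sum_{z,k}\big(y(z_k^L)-y(z)\big)1[\psi=z]\,1_{Q_{zk}}(t).$$

The two indicators involve different letters, so by (6) their product has load at most $C|Q_{zk}|^{1/2}$. Each term thus has load $o(1)$ or $O(\sqrt\eta)$. Since $\sqrt{\mathcal E}$ is a seminorm, the claimed bound follows on decreasing $\eta$. Along a subsequence the intervals converge, which gives a limiting pattern.

In both constructions, finish by averaging over the letters after position $L$. This preserves the mean, does not increase the load, and mixes atoms at only $O(1)$ symbols. ∎

*Proof of Theorem 2.* — We prove the following claim, passing freely to subsequences.

> If $\ln\Psi(\mathcal B_L)=o(\gamma s)$ along a subsequence, then along a further one there are codes $\sigma\in\mathcal B_L$ for which, after reordering positions, $K\sigma$ converges to a pattern. This pattern is optimal if the lever rule has a unique solution.

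Suppose that (i) fails for some $\eta$. Then there are $L_k\to\infty$ at which, with probability at least $e^{-\gamma s/k}$, $K\sigma$ is farther than $\eta$ from every $\mathcal Z$-valued function of $k$ letters. This contradicts the claim, since every pattern is a limit of such functions. Part (ii) follows in the same way, because reordering positions preserves optimality.

To prove the claim, define for any field

$$J(\pi)=\frac{\Phi^*_L(f^L)-G(\pi)}\gamma=\frac{\operatorname{av}W_L(\pi_i)}\gamma+b_L\mathcal E_\varepsilon(\mu)-\frac{\Omega(\pi)}\gamma .$$

When Lemma 2 applies, take $\pi$ and $\sigma$ from its part (a) for $\mathcal B_L$. Part (b) then gives

$$J(\pi)\le J(\pi')+o(1)\quad\text{for all fields }\pi'.\tag{7}$$

**Weak selection.** The functions $\Phi_L$ and $\Phi_L^*$ converge uniformly. Since $f$ is interior, the supergradients at $f^L$ are bounded modulo constants, and their limits are supergradients at $f$. Hence $W_L\to W$ uniformly.

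By Carathéodory's theorem, $\Phi_L^*(f^L)$ is attained by a mixture of $m+1$ zeros of $W_L$, repetitions allowed. Along a subsequence they converge to phases. Lemma 4 now supplies trial fields with $\operatorname{av}W_L(\pi'_i)=O(1/s)$ and $J(\pi')=O(1)$.

Since $\Omega=O(\gamma)$, (7) gives $\operatorname{av}W_L(\pi_i)=O(\gamma)$. Thus $\operatorname{av}\operatorname{dist}(\pi_i,\mathcal Z)\to0$.

If $b=0$, there is one phase and $\pi$ converges to the only pattern. If $b>0$, (7) also bounds $\mathcal E_\varepsilon(\mu)$. Apply Lemma 3 with $\mathcal Y=y(\mathcal Z)$. As $y$ is injective on $\mathcal Z$, the reordered fields $\pi$ converge to a pattern $\phi$, and

$$\mathcal E(y(\phi))\le\liminf\mathcal E_\varepsilon(\mu).$$

The operator $K$ is a contraction, and $\|(1-K)F\|\le\gamma\|\Delta F\|\to0$ for every fixed function $F$ of finitely many letters. So $K\pi\to\phi$, and hence $K\sigma\to\phi$.

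Now suppose that $v$ is unique and $b>0$. Put $\chi=\sum_jK_{ij}^2\le1/L$, which does not depend on $i$. Then

$$\Omega(\pi)=b_L^2\chi\operatorname{av}\operatorname{tr}\Sigma_i^2-\frac{b_L^2}2\operatorname{av}_i\sum_jK_{ij}^2\operatorname{tr}\big[(\Sigma_i-\Sigma_j)^2\big].$$

The subtracted term is at most $CL^{-1}(\pi,(1-K)\pi)=o(1/L)$. Consequently

$$\Omega(\pi)=b_L^2\chi\sum_zv_z\operatorname{tr}\big[\Sigma(z)^2\big]+o(\gamma).$$

The same formula holds for the convergent trial fields of Lemma 4. The fluctuation terms therefore cancel in (7), leaving $\mathcal E(y(\phi))\le\mathcal E_{\min}+\eta$ for every $\eta>0$. So $\phi$ is optimal.

**Strong selection, $b_L\le L^{1/20}$.** Choose $w_L(\alpha)=-b_L|x_\alpha|^2$, which does not alter $\Psi$. Then $\Phi_L=S-b_LV$, where

$$V(z)=\operatorname{tr}\Sigma(z)\ge c\,(1-\max_\alpha z_\alpha).$$

The Gibbs inequality gives $S\le b_LV/2+Ce^{-cb_L}$. Also $\Omega(\pi)\le Cb_L^2L^{-1}\operatorname{av}V(\pi_i)$. Thus every field satisfies

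$$G(\pi)\le Ce^{-cb_L}-\tfrac14b_L\operatorname{av}V(\pi_i).\tag{8}$$

Uniformly, $\Phi_L/b_L\to-V$ and $\Phi_L^*/b_L\to0$, so $W_L/b_L\to V$. The atoms of optimal mixtures therefore approach pure meanings. Lemma 4 and (7) give $J(\pi)\le b_L(\mathcal E_{\min}+o(1))$.

Since $\Phi_L^*\ge0$, it follows that $G(\pi)\ge-Cb_L\gamma$. By (8), $\operatorname{av}V(\pi_i)\le C(e^{-cb_L}+\gamma)$, and hence $\Omega(\pi)=o(b_L\gamma)$. We conclude that $\mathcal E_\varepsilon(\mu)\le\mathcal E_{\min}+o(1)$ and $\operatorname{av}\operatorname{dist}(\pi_i,\mathcal Z)\to0$. Lemma 3 finishes the argument as before.

**Strong selection, $b_L>L^{1/20}$.** With the same choice of $w_L$, we have $U=-b_L\gamma s\,\mathcal E_\varepsilon(y(\sigma))$. Let $Z'$ be the partition function at the smaller coupling $b'=L^{1/50}$. Lemma 2(a) and (8) give $\ln Z'\le o(s/L)$. Hence

$$\ln Z(\mathcal B_L)\le-(b_L-b')\gamma s\min_{\mathcal B_L}\mathcal E_\varepsilon(y(\sigma))+o(s/L).$$

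Apply Lemma 4 to the pure meanings with weights $f^L$. Fill the $O(1)$ mixed symbols with pure meanings so that the counts are correct. This changes $\sqrt{\mathcal E}$ by $O(\sqrt{L/s})$, and the resulting code shows that

$$\ln Z\ge-b_L\gamma s\,(\mathcal E_{\min}+o(1)).$$

Some $\sigma\in\mathcal B_L$ therefore has $\mathcal E_\varepsilon(y(\sigma))\le\mathcal E_{\min}+o(1)$. Apply Lemma 3 to $y(\sigma)$. This proves the claim and the theorem. ∎

*Optimal patterns: proof of the Corollary.* — For unbiased errors, a set $A$ of infinite words with volume $v>0$ satisfies

$$\mathcal E(1_A)\ge(q-1)\,v\log_q(1/v),\tag{9}$$

with equality exactly for blocks, up to null sets. This is a form of the Harper–Lindsey inequality [13]. We recall its standard entropy proof, to cover infinite words.

Let $u_l$ be the fraction of the $q$ choices for letter $l$ that put a given word in $A$. Then $\mathcal E(1_A)=q\sum_l\operatorname{av}u_l(1-u_l)$. On $[1/q,1]$ we have $q(1-u)\ge(q-1)\log_q(1/u)$, with equality only at the endpoints. Let $X$ be uniform on $A$, and take entropies in base $q$. Then

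$$\frac{\mathcal E(1_A)}{(q-1)v}\ge\sum_l\big[1-S(X_l|X_{\ne l})\big]\ge\sum_l\big[1-S(X_l|X_{<l})\big]=\log_q(1/v).$$

Equality in the second step makes the letters independent, by induction on $l$. Equality in the first then makes each letter constant or uniform, so $A$ is a block. Blocks attain equality by direct calculation.

We also use the solution of the mean-field Potts model [14]. For $b<b_m^*$, the function $S(z)+b|z|^2$ on the probability vectors in $\mathbb R^m$ is maximized only by the uniform vector. For $b>b_m^*$ it has exactly $m$ maximizers. Each mixes the uniform vector with one unit vector, which has the same positive weight in every case.

(a), (b) Take the $x_\alpha$ orthonormal. In (a) with $b<\infty$, the demand is the average of the Potts maximizers, so we may take $\lambda=0$ and these are the phases. In both parts the phases are affinely independent, and their volumes are $f_\alpha$. The load is a positive multiple of $\sum_\alpha\mathcal E(1_{A_\alpha})$, where $A_\alpha$ is the domain of phase $\alpha$. Apply (9) to each term. By Kraft's theorem, a prefix code attains all these bounds at once.

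(c) We have $\Phi(z)=S(z)+b\sum_t\theta_t|z^{(t)}|^2$, where $z^{(t)}$ is the marginal of attribute $t$. By subadditivity of entropy, the maximizers are the products of Potts maximizers. They average to $f$, so they are the phases. They are linearly independent, so their volumes are equal.

The load splits into a sum over the attributes with $b\theta_t>b_q^*$, and each of these divides the words into $q$ classes of volume $1/q$. By (9), the minimum is reached exactly when all the classes are blocks of length one. Disjoint blocks of length one use the same position. Different attributes use different positions, since all combinations of their classes occur.

(d) Let $A$ be the first domain of an optimal pattern. Freezing letters as in Lemma 4 gives sets $A_\ell\to A$ that depend on $\ell$ letters, have volumes $v_\ell\to v$, and satisfy

$$\limsup\mathcal E(1_{A_\ell})\le\mathcal E(1_A)\le\mathcal E(1_{[0,v)}).$$

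By (6), $\mathcal E(1_{[0,v_\ell)})\to\mathcal E(1_{[0,v)})$.

Ellis, Keller and Lifshitz [15, Theorem 1.5] proved the following, with an absolute constant $C$. If a subset of $\{0,1\}^\ell$ has $k$ more boundary edges than the initial alphabetical segment of the same size, then it differs in at most $Ck$ points from an image of that segment under a cube automorphism. Here $k=o(2^\ell)$, which proves (d).

(e) The two phases have equal volumes, so a pattern corresponds to a $\pm1$-valued function of mean zero. The lowest nonzero eigenspace of $\Delta$ is spanned by the purine–pyrimidine signs of the individual positions. The minimizers are exactly the $\pm1$-valued functions in this eigenspace. A linear combination of independent signs is $\pm1$-valued only if it has a single term. ∎
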